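# Communication Limits of Subchannel–Antenna Auctions for Federated Learning: A Tight Bound for Convex Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated learning (FL) auction of Le et al., a base station recruits mobile users and assigns them subchannels and antennas. The two resources substitute for each other, and at a fixed local accuracy the resulting demands are convex. We determine the communication needed to approximate the optimal social welfare of $N$ users with arbitrary convex demands. Fix an integer $k\ge2$ and a fraction $\alpha$ strictly between $1-1/k$ and $1-1/(k+1)$. Every protocol that guarantees the fraction $\alpha$ needs $\Omega(N^k)$ bits, even if it is randomized, interactive and not truthful. The hard instances have supplies of size $O(N^{4k})$ and arise from private rate curves that can be taken arbitrarily close to the Shannon curve. We match the bound, up to polylogarithmic factors, with a mechanism that is truthful in expectation. The construction also shows that maximizing welfare exactly takes $\Omega(3^{N/3})$ bits when the supplies have $O(N\log N)$ digits.

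## I. Introduction

A mobile user that takes part in FL must upload its model updates before a deadline. In a massive MIMO cell it can do so with many subchannels and few antennas, or with few subchannels and many antennas. Le et al. [1] built an auction on this tradeoff. Each user solves an energy minimization problem to price several bundles, and the base station (BS) selects winners greedily. They state the approximation ratio $1+\kappa\Upsilon/(\Upsilon-S)$. Here $\Upsilon$ is the weighted supply, $S$ is the largest weighted bid size, and $\kappa$ measures the spread of sizes among one user's bids.

This paper asks how far any auction can improve on that ratio when the benchmark is the best allocation over all bundles. There is reason for optimism, because the tradeoff is convex. The BS can optimize over any fixed small team of users with polylogarithmic communication. Moreover, two resources have only one relative price, so one might expect a search over that price to rule out many teams at once.

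We show that this expectation is false. Along the single price axis, $\Omega(N^k)$ teams of $k$ users can each have a price of their own, and their feasibility can be switched on and off independently.

Our contributions are as follows.

- We realize every $k$-partite $k$-uniform hypergraph as the family of feasible $k$-user teams in a two-resource market with convex demands. The users follow the model of [1], except that each has a private concave rate curve close to the Shannon curve (Theorem 1).
- For fixed $k\ge 2$, we deduce that any constant welfare guarantee above $1-1/k$ requires $\Omega(N^k)$ bits. No complexity assumption is used (Theorem 2).
- For convex demands and fixed $k$, we give a truthful-in-expectation mechanism that uses $\tilde O(N^k)$ bits and guarantees $\max\{k/(k+1),\,1-S/\Upsilon\}-2\epsilon$ (Theorem 3).

In the parameters of [1], near-linear communication therefore suffices to approach the ratio $\Upsilon/(\Upsilon-S)$. That ratio is essentially the limit for near-linear communication when $\Upsilon/S$ is just below an integer $k\ge2$, even if $\kappa$ is close to 1.

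The lower bound needs large supplies and private rate curves. If the supplies are small, or if every device obeys a known formula with few parameters, users can simply report their whole valuations.

Section II reviews related work and Section III gives the model. Section IV proves the lower bound and Section V presents the matching auction. Section VI gives numerical examples, and Section VII concludes.

## II. Related Works

With one resource, Dobzinski and Nisan [2] gave a truthful approximation scheme for explicit bid lists. Dobzinski and Dughmi [3] gave a fully polynomial scheme for arbitrary monotone valuations that is truthful in expectation. Krysta, Telelis and Ventre [4] treated a constant number of resources and obtained truthful schemes for multi-minded and for submodular bidders. Deadline-constrained users are not submodular, and their full bid lists can be very long.

With one bid per user, winner selection is the two-dimensional knapsack problem. It has no efficient approximation scheme unless $\mathrm{W}[1]=\mathrm{FPT}$ [5]. Bringmann, Kulik and Węgrzycki [6] recently obtained a $(1-\epsilon)$-approximation in time $N^{1/(2\epsilon)+O(1)}$ by meeting in the middle, and proved an equivalence with $k$-SUM. These results concern running time, and the instances take only $\tilde O(N)$ bits to communicate. For convex demands and non-integer $1/\epsilon>2$, we obtain the unconditional exponent $\lfloor1/\epsilon\rfloor$. Thus the halving of the exponent in [6] does not extend to our setting.

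Reducing set disjointness to welfare maximization is the method of Nisan [7] and of Nisan and Segal [8]. Without convexity, it shows at once that two users and two resources need communication linear in the supply to beat $1/2$: each user accepts an arbitrary subset of an antidiagonal of bundles. Convexity excludes those instances. Exponential oracle bounds are known for general mixed-integer convex programs [9], whereas here each user holds only a planar convex set. The main new ingredient of this paper is a family of such sets that keeps the teams independent. Its use of nested scales is in the spirit of Carstensen's lower bounds for parametric optimization [10].

Our mechanism combines known ideas. Treating a few users exactly and rounding the others comes from [2], [4]. Favoring round quantities through slightly higher winning probabilities comes from [3]. Merging short lists along a tree, and leaving slack in all but one resource, are knapsack techniques; see [6], [11].

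## III. System Model

### A. Computation and Communication Models

The BS has $B_{\max}$ subchannels and $A_{\max}$ antennas. Let $M=\max\{B_{\max},A_{\max}\}$. With a bundle $x=(b,A)$ and transmit power $p$, user $n$ has uplink rate

$$r_n=bW\,\phi_n\!\left(\frac{(A-1)\,p\,h_n}{bWN_0}\right).$$

Here $W$ is the subchannel bandwidth, $h_n$ the channel gain and $N_0$ the noise density. The *rate curve* $\phi_n$ is concave and nondecreasing. The model of [1] uses the Shannon curve $\phi_n(z)=\log_2(1+z)$. Bundles are truncated at the user's caps $b_n^{\max}$ and $A_n^{\max}$.

In [1] the local accuracy is also a decision variable. We hold it fixed. It then determines the number $I_n$ of global rounds, the CPU cycles $\ell_n$ per round, and the satisfaction $\chi_n$ of the BS. The user's cost $C_n(b,A)$ is the value of

$$
\begin{aligned}
\mathbf{P1:}\quad \min_{f,p}\quad & I_n(\zeta\ell_nf^2+\tau p)\\
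\text{s.t.}\quad & I_n(\ell_n/f+\tau)\le T_{\max},\qquad \tau=\sigma/r_n,\\
& f\in[f_n^{\min},f_n^{\max}],\qquad p\in(0,p_n^{\max}],
\end{aligned}
$$

where $f$ is the CPU frequency, $\zeta$ the capacitance parameter and $\sigma$ the size of an update. A bundle *serves* the user if **P1** is feasible. Otherwise, and in particular if $b=0$ or $A\le1$, the cost is infinite. In whole monetary units, the bundle has value

$$v_n(b,A)=\max\{0,\lfloor\chi_n-C_n(b,A)\rfloor\}.\tag{1}$$

### B. Convex Demands

A *valuation* is a nondecreasing function $v$ from $\{0,\dots,B_{\max}\}\times\{0,\dots,A_{\max}\}$ to $\{0,\dots,V\}$ with $v(0,0)=0$.

**Definition 1.** A valuation $v$ is a *convex demand* if

$$\mathcal D(v)=\{(b,A,z)\in\mathbb Z^3:\ 1\le z\le v(b,A)\}$$

is the set of integer points of a convex set.

**Proposition 1.** *With the Shannon curve, valuation (1) is a convex demand.*

*Proof.* Put $a=A-1$ and use $\tau$ as a variable in place of $p$. Then

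$$p=\frac{bWN_0}{a h_n}\sum_{i\ge1}\frac1{i!}\left(\frac{\sigma\ln2}{\tau bW}\right)^{i}.$$

Power, energy and delay are therefore sums of monomials in $(b,a,f,\tau)$ with positive coefficients. They are convex in the logarithms of these variables, and nonincreasing in $b$ and $a$. Minimizing over $f$ and $\tau$ shows that the untruncated cost is $F(\ln b,\ln a)$, where $F$ is convex, nonincreasing and possibly infinite.

The functions $\ln\min\{b,b_n^{\max}\}$ and $\ln\min\{a,A_n^{\max}-1\}$ are concave, so $C_n$ is convex. Hence the set $\{(b,A,z):1\le z\le\chi_n-C_n(b,A)\}$ is convex. ∎

### C. Auction Model

An allocation gives the users integer bundles $x_n$ whose sum is at most $(B_{\max},A_{\max})$. Its social welfare is $\sum_nv_n(x_n)$, and $\mathrm{OPT}$ denotes the maximum.

Each user knows only its own valuation. A *protocol* may use public randomness and any number of rounds. Its *communication* is the worst-case total number of bits sent by the users. It *guarantees* $\alpha$ if its expected welfare is at least $\alpha\,\mathrm{OPT}$ on every instance. The notation $\tilde O$ hides factors that, for fixed $k$, are polynomial in $\log(2NMV)$ and $1/\epsilon$.

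A mechanism is *truthful in expectation* if answering according to its true valuation maximizes each user's expected utility, whatever valuations the others report. It is *individually rational* if a truthful user's realized utility is never negative.

A *bid* of a user is a bundle of positive value that is worth strictly more than every smaller bundle. For weights $\eta_b,\eta_a>0$, its size is $\eta_bb+\eta_aA$. As in [1], let $\Upsilon=\eta_bB_{\max}+\eta_aA_{\max}$, let $S$ be the largest bid size, and let $\kappa$ be the largest ratio between two bid sizes of the same user.

## IV. Constructing Mobile Users' Bids

Fix integers $k,q\ge2$. We use $k$ groups of $q$ users, denoted $(j,i)$ for $1\le j\le k$ and $0\le i<q$. Let $\mathcal T=\{0,\dots,q-1\}^k$. The *team of* $t\in\mathcal T$ is $\{(1,t_1),\dots,(k,t_k)\}$.

### A. One Price for Each Team

We first assign a price to each team and a planar point to each of its members. The points of a team will sum to zero. At the team's price, each member's point will be strictly cheaper than its points for all other teams.

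Let $Q=4q$. For $0\le j\le k$, define

$$c_j(t)=\sum_{i=1}^{j}t_iQ^{k-i},\qquad w_j=k\,4^{k-j},\qquad \lambda(t)=c_k(t).$$

For $1\le j\le k$, define the integers

$$
\begin{aligned}
X_j(t)&=w_{j-1}c_{j-1}(t)-w_jc_j(t)+c_k(t),\\
Y_j(t)&=w_{j-1}c_{j-1}(t)^2-w_jc_j(t)^2+c_k(t)^2.
\end{aligned}
$$

**Lemma 1.** *For every $t$, we have $\sum_jX_j(t)=\sum_jY_j(t)=0$. If $t'\ne t$ and $t'_j=t_j$, then*

$$Y_j(t')-2\lambda(t)X_j(t')\ \ge\ Y_j(t)-2\lambda(t)X_j(t)+1.\tag{2}$$

*Proof.* Both sums telescope to zero, because $c_0=0$ and $w_k=k$.

For (2), write $\lambda=\lambda(t)$ and $D_i=(\lambda-c_i(t'))^2-(\lambda-c_i(t))^2$. We must show that

$$w_{j-1}D_{j-1}-w_jD_j+D_k\ge1.$$

Since $D_k=(\lambda(t)-\lambda(t'))^2\ge1$, it suffices to prove $w_{j-1}D_{j-1}\ge w_jD_j$. Let $r$ be the first index at which $t$ and $t'$ differ. Then $r\ne j$.

- *Case 1: $r>j$.* Then $D_{j-1}=D_j=0$.
- *Case 2: $r<j$.* Put $\Delta=|t_r-t'_r|Q^{k-r}$. In either tuple, the digits after position $r$ contribute at most $\frac{q-1}{Q-1}Q^{k-r}\le\Delta/4$. So for every $i\ge r$,
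$$|\lambda-c_i(t)|\le\tfrac14\Delta,\qquad \tfrac34\Delta\le|\lambda-c_i(t')|\le\tfrac54\Delta.$$
This gives $\Delta^2/2\le D_i\le2\Delta^2$ for $i\ge r$. Hence $w_{j-1}D_{j-1}\ge2w_j\Delta^2\ge w_jD_j$. ∎

### B. Realization by Rate Curves

**Theorem 1.** *Let $J\ge2k$ be an integer and put $\delta=1/J$. Set*

$$m=24J^2k^2(k+1)^k(8q)^{4k},\qquad B_{\max}=km,\qquad A_{\max}=k(m+1).$$

*For all $E_1,\dots,E_k\subseteq\mathcal T$ there are rate curves for the $kq$ users with the properties below. The curves of group $j$ depend only on $E_j$. All other parameters of **P1** are common to the users and independent of $E_1,\dots,E_k$.*

*(a) For all $z\ge0$, $(1-3\delta)\log_2(1+z)\le\phi_n(z)\le\log_2(1+z)$.*

*(b) A set of at least $k$ users can be served simultaneously if and only if it is the team of some $t\in E_1\cap\dots\cap E_k$.*

*(c) The valuation that is 1 on the bundles serving a user, and 0 elsewhere, is a convex demand. For these valuations and all weights, $S/\Upsilon\le(1+\delta)/k$ and $\kappa\le(1+\delta)/(1-3\delta)$.*

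*Proof.* We use the coordinates $y=(b,a)$, where $a=A-1$.

*Step 1: bundles.* Put

$$R=2k(8q)^{2k},\qquad U=6R^2(k+1)^k,\qquad H=JR.$$

Then $m=J^2U$, and each of $|X_j(t)|$, $|Y_j(t)|$ and $2\lambda(t)$ is at most $R$. Define the group offsets

$$o_j=k(k+1)^{j-1}-\sum_{i=1}^k(k+1)^{i-1}.$$

They sum to zero and satisfy $|o_j|\le(k+1)^k$. Let $\tilde X_j(t)=X_j(t)+3Ro_j$, so that $|\tilde X_j(t)|\le4R(k+1)^k$. Define

$$y_j(t)=\big(m-H\tilde X_j(t),\ \ m+H\tilde X_j(t)+Y_j(t)\big).$$

Both coordinates are integers within $JU=\delta m$ of $m$. By Lemma 1,

$$\sum_jy_j(t)=(km,km).\tag{3}$$

*Step 2: linear requirements.* For $|\mu|\le R$, let

$$\Lambda_\mu(b,a)=(1+\mu/H)(b-m)+(a-m).$$

This function is increasing in both coordinates, and $\Lambda_\mu(y_j(t))=Y_j(t)-\mu\tilde X_j(t)$. We impose the following requirements on the bundle $y$ of user $(j,i)$:

$$\Lambda_\mu(y)\ge-3R\mu\,o_j-2R\qquad\text{for }\mu=\pm1,\tag{4}$$

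$$\Lambda_{2\lambda(t)}(y)\ge\Lambda_{2\lambda(t)}(y_j(t))+\mathbf 1[t\notin E_j]\qquad\text{for all }t\text{ with }t_j=i.\tag{5}$$

Suppose that $t'\in E_j$ and $t'_j=i$. Then $y_j(t')$ satisfies (4), because $|X_j(t')|,|Y_j(t')|\le R$. It satisfies (5) with equality for $t=t'$. It satisfies (5) for every other $t$ by (2), since the offsets cancel.

Each requirement has the form $\Lambda_\mu(y)\ge\beta$ with $|\mu|/H\le\delta$ and $|\beta|\le U\le\delta m$. It can therefore be written as

$$(1+\mu/H)\,b+a\ge\theta,\qquad\text{where }0<\theta\le2(1+\delta)m.\tag{6}$$

*Step 3: rate curves.* Let $g\approx3.92$ be a positive solution of $\ln(1+g)=2g/(1+g)$. The tangent to the Shannon curve at $g$ gives

$$\log_2(1+z)\le\tfrac12(1+z/g)\log_2(1+g)\qquad(z\ge0).\tag{7}$$

Put $r_0=(1-\delta)m\log_2(1+g)$, and define

$$\phi_n(z)=\min\Big\{\log_2(1+z),\ \min_{(\mu,\theta)}\frac{r_0}{\theta}\Big(1+\frac\mu H+\frac zg\Big)\Big\},$$

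where $(\mu,\theta)$ ranges over the requirements (6) of user $n$. This curve is concave and nondecreasing. By (6) and (7), each affine term is at least

$$\frac{(1-\delta)^2}{1+\delta}\log_2(1+z)\ge(1-3\delta)\log_2(1+z).$$

This proves (a).

Choose the common parameters so that $p^{\max}h/(WN_0)=g$ and $f^{\min}=f^{\max}$, and so that the deadline leaves time $\sigma/(Wr_0)$ for each upload. Cap both $b$ and $a$ at $(1+\delta)m$. A truncated bundle then serves user $n$ exactly when $b\,\phi_n(ga/b)\ge r_0$. Equivalently, it satisfies (4), (5) and

$$b\log_2(1+ga/b)\ge r_0.\tag{8}$$

The left side of (8) is concave and nondecreasing in $(b,a)$. Every $y_j(t)$ satisfies (8), since both of its coordinates are at least $(1-\delta)m$.

*Step 4: feasible teams.* If $t\in\bigcap_jE_j$, the bundles $y_j(t)$ serve the team of $t$. By (3), they use $km$ subchannels and $km+k$ antennas.

Conversely, suppose that $k$ users are served, with truncated bundles $y_n$. Then $\sum_ny_n\le(km,km)$, and so

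$$\sum_n\Lambda_\mu(y_n)\le0\qquad\text{whenever }|\mu|\le R.\tag{9}$$

Let $n_j$ of these users belong to group $j$. Summing (4) for each sign of $\mu$ and applying (9) gives $|\sum_jn_jo_j|\le2k/3$. On the other hand,

$$\sum_jn_jo_j=k\Big(\sum_jn_j(k+1)^{j-1}-\sum_j(k+1)^{j-1}\Big)$$

is a multiple of $k$, so it is zero. Since $0\le n_j\le k$, uniqueness of expansions in base $k+1$ gives $n_j=1$ for all $j$. The users thus form the team of some $t$.

Summing (5) for this $t$, and using (3) and (9), gives $0\ge\sum_j\mathbf 1[t\notin E_j]$. Hence $t\in\bigcap_jE_j$. Finally, any $k+1$ users include a set of $k$ users with two from the same group, so they cannot all be served. This proves (b).

*Step 5: convexity and bid sizes.* Conditions (4), (5) and (8) are lower bounds on concave nondecreasing functions. These functions remain concave after truncation at the caps, so the serving bundles are the integer points of a convex set.

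A bid has $b,a\le(1+\delta)m$. By (7) and (8), it also has $b+a\ge2(1-\delta)m$, and so $b,a\ge(1-3\delta)m$. Its size therefore lies between $(1-3\delta)\Upsilon/k$ and $(1+\delta)\Upsilon/k$. This proves (c). ∎

### C. Complexity Analysis

We use the following result [12], [13]. Two parties who hold subsets of a universe of size $u$ need $\Omega(u)$ bits to decide whether the subsets intersect, even with public randomness and error probability $1/3$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k,q\ge2$, $N\ge kq$ and $0<\xi\le1/k$. Suppose that a protocol guarantees $1-1/k+\xi$ on the valuations of Theorem 1(c), padded with $N-kq$ users of value zero. Then its communication is at least $c\,k\xi\,q^k-2$.*

*Proof.* Alice holds $E_1\subseteq\mathcal T$ and Bob holds $E_2\subseteq\mathcal T$. Set $E_j=\mathcal T$ for $j\ge3$. Alice simulates group 1, and Bob simulates all other users. Both can simulate the BS, which has no private input. After a run, two more bits tell them whether one user from every group has been served.

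If $E_1\cap E_2=\emptyset$, this never happens, by Theorem 1(b). Otherwise $\mathrm{OPT}=k$, and the expected welfare is at least $k-1+k\xi$. The welfare is an integer of at most $k$, so a full team is served with probability at least $k\xi$.

Repeating the simulation $\lceil2/(k\xi)\rceil\le3/(k\xi)$ times therefore decides intersection with error at most $e^{-2}$. If the protocol has communication $\Gamma$, it follows that $3(\Gamma+2)/(k\xi)=\Omega(q^k)$. ∎

The bound persists if the users have the energy-based valuations (1) in place of the 0/1 valuations. In Theorem 1, every finite cost is at most some $\bar C$ that does not depend on the sets $E_j$. For a common satisfaction $\chi\ge2(\bar C+1)/\xi$, all serving bundles have values in $[(1-\xi/2)\chi,\chi]$. The proof then applies with $\xi/2$ in place of $\xi$.

**Corollary 1.** *For convex demands, guaranteeing $1-1/N$ requires $\Omega(3^{N/3})$ bits, even when $V=1$ and $\log M=O(N\log N)$. In particular, no protocol guarantees $1-\epsilon$ with communication polynomial in $N$, $\log(MV)$ and $1/\epsilon$.*

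*Proof.* Apply Theorem 2 with $q=3$, $k=\lfloor N/3\rfloor$, $J=2k$ and $\xi=1/(2k)$. ∎

With one resource, such a protocol exists for all monotone valuations [3].

## V. A Matching Auction Between the BS and Mobile Users

### A. Problem Formulation

We now show that the exponent in Theorem 2 is the right one, even when users are strategic.

**Theorem 3.** *Fix $k\ge1$, and let $\epsilon\le1/2$ be the reciprocal of a positive integer. For convex demands, there is an individually rational, truthful-in-expectation mechanism that guarantees*

$$\max\Big\{\frac k{k+1},\ 1-\frac S\Upsilon\Big\}-2\epsilon.$$

*Its communication is $\tilde O(N^k)$, and the BS runs in time $\tilde O(N^{k+2})$. For $k=1$, it uses one round of bidding and works for all valuations.*

The mechanism optimizes exactly over a fixed family of lotteries. Let $L=\lceil\log_2(M+1)\rceil$ and $d=\lceil\log_2N\rceil+1$. Put $\rho=\epsilon/(Ld)$, so that

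$$(1+\rho)^{Ld}\le e^\epsilon\le1/(1-\epsilon).\tag{10}$$

Let $G=\{0\}\cup\{\lfloor(1+\rho)^i\rfloor:i\ge0\}$. Rounding a nonnegative integer up to $G$ multiplies it by at most $1+\rho$, and only $\tilde O(1)$ elements of $G$ are at most $M$.

For $1\le A\le M$, let $\nu(A)$ be the exponent of the largest power of 2 dividing $A$, and put $\nu(0)=L$. Define

$$\pi(A)=(1+\rho)^{\nu(A)-L}.$$

Place the users at the leaves of a fixed binary tree with at most $d$ nodes on each root-to-leaf path.

**Definition 2.** A *plan of the first kind* consists of the following.

- A team $T$ of at most $k$ users.
- An integer quota $(b_u,A_u)\ge0$ for each node $u$, with $b_u\in G$. The quotas of two siblings sum to at most their parent's quota.
- An integer $A_T\ge0$ with $A_T+A_{\rm root}\le A_{\max}$.
- Bundles $x_n$ for $n\in T$ whose sum is at most $(B_{\max}-b_{\rm root},A_T)$.

A user $n\in T$ receives $x_n$ with probability $\pi_n=\pi(A_T)$. For $n\notin T$, the bundle $x_n$ is the quota of its leaf, and $\pi_n$ is the product of $\pi(A_u)$ over the nodes from that leaf to the root. With the remaining probability the user receives nothing.

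A *plan of the second kind* is defined in the same way with the two resources exchanged.

Every outcome of a plan is feasible, and $\pi_n\ge1-\epsilon$ by (10). The BS solves

$$\mathbf{P2:}\quad\max_{\text{plans}}\ \sum_n\pi_nv_n(x_n).$$

### B. Algorithm Design

We describe the optimization over plans of the first kind; the second kind is symmetric. The first lemma uses the idea of [3] to replace a monotone function by a short list.

**Lemma 2.** *Let $F:\{0,\dots,A_{\max}\}\to\{0\}\cup[1/2,NV]$ be nondecreasing. With $\tilde O(1)$ evaluations of $F$, one can find a list of $\tilde O(1)$ points such that every $A$ has a listed $A'\le A$ with $\pi(A')F(A')\ge\pi(A)F(A)$.*

*Proof.* By binary search, split the domain into $O(\rho^{-1}\log(2NV))$ intervals, on each of which $F$ is zero or varies by a factor of at most $1+\rho$. For each interval and each $0\le i<L$, list the smallest multiple of $2^i$ in the interval, if there is one. In particular, 0 is listed.

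Suppose that $A$ is not listed, and let $i=\nu(A)$. Then $A-2^i$ lies in the same interval, and $\nu(A-2^i)\ge i+1$. Moving to $A-2^i$ multiplies $\pi$ by at least $1+\rho$ and divides $F$ by at most $1+\rho$. Repeating this step reaches a listed point. ∎

For a team $T$, let $v_T(b,A)$ be the largest welfare that its members can obtain by sharing $(b,A)$.

**Lemma 3.** *For convex demands and $|T|\le k$, the BS can compute $v_T(b,A)$ and an allocation attaining it with $\tilde O(1)$ communication and time.*

*Proof.* We use the oracle form of Lenstra's theorem [14, Sec. 6.7]. In fixed dimension, given a strong separation oracle for a rational polytope and a bound on the encoding length of each defining inequality, one can find an integer point or show that none exists in oracle-polynomial time.

Let $P_n$ be the convex hull of $\mathcal D(v_n)$. By Definition 1, its integer points are exactly $\mathcal D(v_n)$. It is defined by inequalities of $O(\log(2MV))$ bits each, so user $n$ can answer a separation query with that many bits.

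For $Z\ge1$, we have $v_T(b,A)\ge Z$ if and only if, for some $T'\subseteq T$, the system

$$(x_n,z_n)\in P_n\ \ (n\in T'),\qquad\sum_{n\in T'}x_n\le(b,A),\qquad\sum_{n\in T'}z_n\ge Z$$

has an integer solution. This system has at most $3k$ variables. Try every $T'$ and use binary search on $Z$. ∎

Now fix a team $T$. For $b\in G$ with $b\le B_{\max}$, define functions $F_u(b,\cdot)$ from the leaves upward. At the leaf of user $n$, the function is $v_n(b,\cdot)$ if $n\notin T$, and zero otherwise. At a node $u$ with children $u'$ and $u''$, let

$$F_u(b,A)=\max\big\{\pi(A')F_{u'}(b',A')+\pi(A'')F_{u''}(b'',A'')\big\},\tag{11}$$

where the maximum is over $b',b''\in G$ with $b'+b''\le b$, and over $A'+A''\le A$. The best plan with team $T$ has value

$$\max\big\{\pi(A)F_{\rm root}(b,A)+\pi(A_T)\,v_T(B_{\max}-b,A_T)\big\},\tag{12}$$

where the maximum is over $b\in G$ with $b\le B_{\max}$, and over $A+A_T\le A_{\max}$.

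Every $F_u(b,\cdot)$ and $v_T(B_{\max}-b,\cdot)$ is nondecreasing. By (10), its nonzero values lie in $[1/2,NV]$. Lemma 2 therefore lets us restrict (11) and (12) to listed points without changing their values.

**Algorithm 1 (winner selection).** For each kind of plan:

1. Obtain the lists and listed values of $v_n(b,\cdot)$ for all users $n$ and grid points $b$.
2. Using Lemma 3, obtain the lists and listed values of $v_T(B_{\max}-b,\cdot)$ for all teams $T$ and grid points $b$.
3. For each $T$, compute the lists of the internal nodes by (11) and Lemma 2, and evaluate (12).

Return the best plan found.

Algorithm 1 solves **P2** exactly.

### C. Approximation Ratio Analysis

For a given allocation, write $b(\cdot)$, $A(\cdot)$ and $v(\cdot)$ for the total subchannels, antennas and value of a set of users.

**Lemma 4.** *Fix a feasible allocation and disjoint sets of users $T$ and $\mathcal R$ with $|T|\le k$. If $b(\mathcal R)\le(1-\epsilon)(B_{\max}-b(T))$, then some plan has expected welfare at least $(1-\epsilon)\,v(T\cup\mathcal R)$. The same holds with the resources exchanged.*

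*Proof.* Give each leaf in $\mathcal R$ its allocated bundle, with the subchannels rounded up to $G$. Give every other leaf the zero quota. At each internal node, add the children's quotas and again round the subchannels up to $G$.

Then $A_{\rm root}=A(\mathcal R)$. By (10),

$$b_{\rm root}\le(1+\rho)^db(\mathcal R)\le B_{\max}-b(T).$$

So the users of $T$ can keep their bundles, with $A_T=A(T)$. Each user of $T\cup\mathcal R$ receives at least its original bundle with probability at least $1-\epsilon$. ∎

**Proposition 2.** *The value of **P2** is at least $(\max\{k/(k+1),\,1-S/\Upsilon\}-2\epsilon)\,\mathrm{OPT}$.*

*Proof.* Take an optimal allocation in which every nonzero bundle is a bid.

For the first bound, let $T$ consist of the $\min\{k,N\}$ users of highest value. Among the other users with $b_n>0$, remove users in increasing order of value per subchannel. Stop once at least an $\epsilon$ fraction of the subchannels held outside $T$ has been freed. Let $\mathcal R$ be the remaining users outside $T$.

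The removed users other than the last held less than an $\epsilon$ fraction of those subchannels, at the lowest values per subchannel. Their total value is thus at most $\epsilon\,\mathrm{OPT}$. The last removed user has value at most $\mathrm{OPT}/(k+1)$. Lemma 4 gives expected welfare at least

$$(1-\epsilon)\Big(\frac k{k+1}-\epsilon\Big)\mathrm{OPT}\ge\Big(\frac k{k+1}-2\epsilon\Big)\mathrm{OPT}.$$

For the second bound, let $T=\emptyset$. Remove winners in increasing order of value per unit size until the remaining set $\mathcal R$ has total size at most $(1-\epsilon)\Upsilon$. If anyone was removed, the size of $\mathcal R$ exceeds $(1-\epsilon)\Upsilon-S$, and its value is at least $\mathrm{OPT}/\Upsilon$ times its size. In either case,

$$v(\mathcal R)\ge(1-\epsilon-S/\Upsilon)\,\mathrm{OPT}.$$

The size bound implies that $b(\mathcal R)\le(1-\epsilon)B_{\max}$ or $A(\mathcal R)\le(1-\epsilon)A_{\max}$. Lemma 4 completes the proof. ∎

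### D. Payment

We use Vickrey–Clarke–Groves payments over the family of plans. Let $\Phi$ be the value of **P2**, and let $\Phi_{-n}$ be its value when $v_n$ is replaced by zero. For the selected plan, put

$$\psi_n=\Phi_{-n}-\sum_{n'\ne n}\pi_{n'}v_{n'}(x_{n'}).$$

User $n$ is charged $\psi_n/\pi_n$ if it receives its bundle, and nothing otherwise. In the procurement form of [1], a user that completes the training is paid the net amount $\chi_n-\psi_n/\pi_n$.

### E. Properties

*Proof of Theorem 3.* Proposition 2 gives the welfare guarantee.

The expected utility of user $n$ is the expected welfare of the selected plan, measured with its true valuation and the others' reports, minus $\Phi_{-n}$. Neither $\Phi_{-n}$ nor the family of plans depends on its report. Since Algorithm 1 solves **P2** exactly, a truthful report maximizes this utility.

From $\Phi_{-n}\le\Phi$ we obtain $\psi_n/\pi_n\le v_n(x_n)$. This is individual rationality.

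Steps 1 and 2 use $\tilde O(1)$ bits for each user and for each of the $O(N^k)$ teams. Step 3 uses no communication and takes $\tilde O(N)$ time per team. To compute $\Phi_{-n}$, the BS repeats Step 3 with a zero leaf for $n$ and with the lists of $T\setminus\{n\}$ in place of those of $T$. The payments need only $k$ further value queries, for the members of the selected team. The totals are $\tilde O(N^k)$ bits and $\tilde O(N^{k+2})$ time.

For $k=1$, we have $v_{\{n\}}=v_n$, so Lemma 3 is not needed. Each user computes its own lists and sends them in one message, and these lists already contain the values needed for the payments. ∎

**Corollary 2.** *Fix $k\ge2$ and $\alpha$ with $1-1/k<\alpha<1-1/(k+1)$. For convex demands with $M,V\le N^{4k+1}$, the communication needed to guarantee $\alpha$ is $N^k$ up to polylogarithmic factors. This holds both for arbitrary protocols and for mechanisms that are truthful in expectation.*

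*Proof.* For the lower bound, apply Theorem 2 with $q=\lfloor N/k\rfloor$, $J=2k$ and $\xi=\alpha-1+1/k$. The supplies are $O(N^{4k})$. For the upper bound, apply Theorem 3 with $2\epsilon\le k/(k+1)-\alpha$. ∎

The two theorems also locate the limit in the parameters of [1]. Fix $k\ge2$ and $\delta=1/J$ with $J\ge 2k$, and consider convex demands with $S/\Upsilon\le(1+\delta)/k$. The one-round mechanism guarantees $1-(1+\delta)/k-2\epsilon$ with $\tilde O(N)$ bits. By Theorems 1(c) and 2, any constant guarantee above $1-1/k$ on the same class takes $\Omega(N^k)$ bits.

## VI. Numerical Examples

The table shows Lemma 1 for $k=q=2$, where $(X_2,Y_2)=-(X_1,Y_1)$. Each user belongs to two teams. Its margin is the amount by which its point for the other team is more expensive under $Y-2\lambda(t)X$.

| $t$ | $\lambda(t)$ | $(X_1,Y_1)$ | Margin in group 1 | Margin in group 2 |
|---|---|---|---|---|
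| $(0,0)$ | 0 | $(0,0)$ | 1 | 448 |
| $(0,1)$ | 1 | $(1,1)$ | 1 | 320 |
| $(1,0)$ | 8 | $(-56,-448)$ | 1 | 448 |
| $(1,1)$ | 9 | $(-55,-431)$ | 1 | 576 |

Every margin is at least 1. Either member can therefore block a team through (5) without affecting its other team.

A second example explains why Section V does not build on the greedy rule of [1]. Let $B_{\max}=A_{\max}=100$ and $\eta_b=\eta_a=1$. One user bids $(1,2)$ with value 4, and another bids $(100,2)$ with value 102. The greedy rule accepts the first bid, which has the higher value per unit size, and then stops. Its ratio is $25.5$, whereas $1+\kappa\Upsilon/(\Upsilon-S)=1+200/98<3.05$.

Thus Proposition 1 of [1] does not hold as stated, because one resource can run out while most of the weighted supply is unused. Theorem 3 with $k=1$ provides a valid guarantee in the same parameters.

## VII. Conclusion

For users with convex demands over subchannels and antennas, the communication needed to guarantee a fraction $\alpha$ of the optimal welfare grows by a factor of $N$, up to polylogarithmic factors, each time $\alpha$ passes one of the values $1/2,2/3,3/4,\dots$. The lower bound already holds for polynomially large supplies and private rate curves close to the Shannon curve. A mechanism that is truthful in expectation attains it. We have not determined the exponent at the thresholds $\alpha=1-1/k$ themselves, or the exponent for deterministic truthful mechanisms.
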